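# LOWER BOUNDS FOR NONPARAMETRIC REGRESSION ON THE WHOLE RANGE OF A FRACTIONAL BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Sued, Torres and Tudor, in which the regressor is a fractional Brownian motion of index $H_1$ and the errors are normalized increments of an independent Hermite process of index $H_2$. For a continuous regression function and bandwidths $h_n\to0$, the Gaussian kernel estimator converges in probability at a point $x\neq0$ if and only if $nh_n^{2/H_1}\to\infty$. Hence their restriction $\alpha<H_1/2$ on $h_n=n^{-\alpha}$ cannot be relaxed, the obstruction coming from paths that do not reach $x$. For Gaussian errors with $\frac12\le H_2<H_1+\frac12$ and Hölder functions of order at most one, we then find the exact minimax rate in the supremum norm over the whole range of the regressor. It is a pure power of $n$ if $H_1\le\frac12$, and it carries an explicit logarithmic factor if $H_1>\frac12$.

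## 1. Introduction

This paper is concerned with the regression model of Sued, Torres and Tudor [19],
$$Y_i=r(x_i)+\varepsilon_i,\qquad 0\le i\le n-1. \tag{1.1}$$
The pairs $(x_i,Y_i)$ are observed and the function $r$ is unknown. Our standing hypotheses are these:

- $x_i=B_{i/n}$, where $B$ is a fractional Brownian motion (fBm) of index $H_1\in(0,1)$.
- $\varepsilon_i=n^{H_2}(Z_{(i+1)/n}-Z_{i/n})$, where $Z$ is a Hermite process of order $q\ge1$ and index $H_2\in(\frac12,1)$. The errors are Gaussian when $q=1$, and in that case we also allow $H_2=\frac12$.
- $B$ and $Z$ are independent.

We abbreviate $H=H_1$ and $\gamma=1-H_2$. The range of the regressor is $\mathcal R=B([0,1])$, its maximum is $M$, and $\Pi x$ is the point of $\mathcal R$ nearest to $x$. For $0<\beta\le1$, let $\Sigma_\beta$ be the class of functions with $|r(x)-r(y)|\le|x-y|^\beta$ for all $x,y$. The Gaussian kernel estimator with bandwidth $h=h_n$ is
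$$\hat r_n(x)=\sum_i w_iY_i,\qquad w_i=\frac{e^{-(x-x_i)^2/2h^2}}{\sum_je^{-(x-x_j)^2/2h^2}}. \tag{1.2}$$

Theorem 3.13 of [19] asserts that $\hat r_n(x)\to r(x)$ in probability for every $x$, provided that $r$ is $\beta$-Hölder, $h=n^{-\alpha}$ and
$$\alpha<\min\left(H_1/2,\ 4-4H_2,\ \beta H_1\right).$$
The authors suggest that another method might weaken these conditions. The statement needs one correction: its proof divides by the local time at $x$, which vanishes when $x\notin\mathcal R$, and the true limit is $r(\Pi x)$.

We determine how far this result can be improved. First, the last two restrictions on $\alpha$ can be dropped, but the first is necessary (Theorem 3.5). If $\alpha\ge H_1/2$, then $\hat r_n(x)$ has no limit in probability at any $x\ne0$. The failure is established on the event $\{x\notin\mathcal R\}$, where the estimator is governed by the observations near an extremum of $B$.

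Second, we ask what an arbitrary estimator can achieve on all of $\mathcal R$. Put
$$\psi_n=n^{-\frac{\beta H\gamma}{\beta H+\gamma}},\qquad \psi_n^*=\psi_n(\log n)^{\frac{\beta(H+\gamma)}{2(\beta H+\gamma)}}. \tag{1.3}$$
For Gaussian errors with $H_2<H_1+\frac12$, Theorem 5.6 gives the following minimax rates over $\Sigma_\beta$.

| Loss | $H_1\le\frac12$ | $H_1>\frac12$ |
|---|---|---|
| error at the point $M$ | $\psi_n$ | $\psi_n$ |
| supremum of the error over $\mathcal R$ | $\psi_n$ | $\psi_n^*$ |

Thus, when $H_1\le\frac12$, uniform estimation on the whole range is no harder than estimation at one endpoint, and the usual logarithmic cost of the supremum norm is absent. The three upper bounds $\psi_n$ hold for every $q$ and $H_2$.

Pointwise limit theory for related models can be found in [21] and [2]. Uniform upper bounds for cointegrating regression were obtained in [4] on deterministic intervals, and in [5] on the sets where the empirical local time exceeds a fixed positive number. The latter sets contain most of the observations, but omit the sparsely visited levels that decide our rates. The exponent in $\psi_n$ has the form found in [8] for fixed design and long memory, with smoothness $\beta H$. For $H_2=\frac12$ it is also the pointwise exponent of [7] for independent regressors whose density vanishes to order $1/H-1$. To our knowledge, neither the necessity of the bandwidth condition nor the minimax rate on the whole range was known.

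The behavior of fBm near its maximum is studied in [12], [1] and, recently, in [13] and [22]. Section 3.1 belongs to that circle of ideas. We prove there the estimates we need, uniformly over finite grids, and claim no priority for them. The main new ingredient is Proposition 4.3: if $H\le\frac12$, the levels in the range that are crossed at most $K$ times by $B_0,B_1,B_2,\dots$ have expected measure at most $Ce^{CK}$, whatever the time horizon. For $H>\frac12$ we show instead that, with probability bounded below, many levels are crossed in one steep passage. Levels crossed once by a random walk are the subject of [15].

Section 2 collects the tools. Section 3 treats the kernel estimator, Section 4 the rarely crossed levels, and Section 5 the minimax rates. The letters $c,C$ denote positive constants whose values may change. They never depend on $n$, on $r$ or on the time horizon.

## 2. Preliminaries: Gaussian Inequalities and Hermite Processes

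We take $B$ to be defined on $\mathbb R$, with covariance $R(s,t)=\frac12(|s|^{2H}+|t|^{2H}-|t-s|^{2H})$. With $\kappa=\min(H,1-H)$,
$$|R(s,t)|\le C|s|^H|t|^H\,|s/t|^{\kappa},\qquad 0<|s|\le|t|. \tag{2.1}$$
By Gaussian tail bounds and a union bound, for a suitable $C$ the event
$$\Omega_n=\left\{|B_t-B_s|\le C\max(|t-s|,1/n)^H\sqrt{\log n}\ \text{ for all }s,t\in[0,1]\right\}$$
has probability tending to one.

Let $\xi$ be a centered Gaussian vector, and let $\mathbf Q$ be a probability whose density with respect to $\mathbf P$ is a log-concave function of $\xi$. We use the following facts. The first four pass to continuous processes by discretization.

- (Prékopa [18]) If $G$ is convex, then $z\mapsto\mathbf P(\xi+z\in G)$ is log-concave.
- (Hargé [9]) If $g$ is convex, then $\mathbf E_{\mathbf Q}\,g(\xi-\mathbf E_{\mathbf Q}\xi)\le\mathbf Eg(\xi)$.
- (Caffarelli's contraction theorem [3] and Gaussian concentration) If $\mathbf E\xi_i^2\le v$ for all $i$ and $\Xi=\max_i\xi_i$, then
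$$\mathbf Q(\Xi>\mathbf E_{\mathbf Q}\Xi+\lambda)\le e^{-\lambda^2/2v},\qquad\lambda>0. \tag{2.2}$$
- (Pitt [17]) If all covariances of $\xi$ are nonnegative, then increasing events are positively correlated.
- (Holley–Preston inequality, see [11]) If two probability densities on $\mathbb R^d$ satisfy $f_1(y\wedge y')f_2(y\vee y')\ge f_1(y)f_2(y')$ for all $y,y'$, then $f_2$ stochastically dominates $f_1$.

Let a process $X$ and a variable $\zeta$ be jointly Gaussian and centered, and put $f(s)=\mathbf E\zeta X_s$. The Cameron–Martin formula and Hölder's inequality give, for $\eta>0$,
$$\mathbf P(X+f\in G)=\mathbf E\left[1_{\{X\in G\}}e^{\zeta-\mathbf E\zeta^2/2}\right]\le e^{\mathbf E\zeta^2/2\eta}\,\mathbf P(X\in G)^{1/(1+\eta)}. \tag{2.3}$$

For Hermite processes we refer to [16]. The process $Z$ is self-similar, has stationary increments, and has the covariance of an fBm of index $H_2$. Thus $\rho(k)=\mathbf E\varepsilon_i\varepsilon_{i+k}$ satisfies $0\le\rho(k)\le C(1+|k|)^{-2\gamma}$, and its spectral density is at least $c|\omega|^{2\gamma-1}$ on $[-\pi,\pi]$. For deterministic weights $w_i\ge0$ with sum one and maximum $w^*$,
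$$(w^*)^2\le\mathbf E\Big(\sum_iw_i\varepsilon_i\Big)^2\le C(w^*)^{2\gamma}. \tag{2.4}$$
For the upper bound, split $\sum_jw_j\rho(i-j)$ at $|i-j|=1/w^*$; if $H_2=\frac12$, use independence.

When $H_2>\frac12$, $Z$ has the law of the multiple integral, with respect to a Wiener process $W$ on $\mathbb R$,
$$Z_t=c\,I_q\Big(\int_0^t\prod_{k=1}^q(s-y_k)_+^{-1/2-\gamma/q}\,ds\Big),\qquad t\ge0.$$

**Lemma 2.1.** *Let $\xi_j=Z_{j+1}-Z_j$. Let $J$ be a set of $l+1$ nonnegative integers such that the intervals $[j,j+1]$, $j\in J$, are at mutual distance at least $2^l$. For $A,p\ge2$,*
$$\mathbf P\Big(\#\{j\in J:|\xi_j|>A\}\ge\tfrac{l+1}4\Big)\le(8/A)^{(l+1)/2}+C_p(l+1)A^{-p}2^{-pl\gamma/q}.$$

*Proof.* Let $\xi_j'$ be the conditional expectation of $\xi_j$ given the increments of $W$ on $[j-2^l,j+1]$. If $H_2=\frac12$, take $\xi_j'=\xi_j$. The $\xi'_j$, $j\in J$, are independent with variance at most one. So the probability that at least a quarter of them exceed $A/2$ in modulus is at most $2^{l+1}(4/A^2)^{(l+1)/4}$, which is the first term.

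We have $\mathbf E\xi_0^2=c\iint_{[0,1]^2}g^q$, where
$$g(s,t)=\int_{\mathbb R}(s-y)_+^{-1/2-\gamma/q}(t-y)_+^{-1/2-\gamma/q}dy=c|t-s|^{-2\gamma/q}.$$
The variance of $\xi_0'$ is obtained by restricting this integral to $y\ge-2^l$, which lowers $g$ by at most $C2^{-2l\gamma/q}$. Since $g^{q-1}$ is integrable, $\|\xi_j-\xi_j'\|_2\le C2^{-l\gamma/q}$. All $L^p$ norms are equivalent on a fixed Wiener chaos, and Markov's inequality gives the second term. □

## 3. The Maximum of the Regressor and the Consistency of the Estimator

### 3.1. The behavior of the regressor near its maximum

**Lemma 3.1.** *Let $F\subset\mathbb R\setminus\{0\}$ be finite, $u\ge0$, and $G_u=\{B_s\ge-u\text{ for all }s\in F\}$. With $C$ depending only on $H$,*
$$\mathbf E\Big[\sup_{|t|\le L}B_t^2\,\Big|\,G_u\Big]\le CL^{2H},\qquad L>0. \tag{3.1}$$
*If $|s|\ge N$ for all $s\in F$, then*
$$\mathbf P(G_u)\le e^{CuN^{-H}}\mathbf P(G_0). \tag{3.2}$$

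*Proof.* The function $\Phi(z)=\mathbf P(B_s+z_s\ge-u,\ s\in F)$ on $\mathbb R^F$ is smooth, positive, increasing and log-concave. Put $\nu_s=\partial_s\log\Phi(0)\ge0$. Then
$$\Phi(z)\le\Phi(0)\exp\Big(\sum_s\nu_sz_s\Big). \tag{3.3}$$
Differentiating the identity in (2.3), with $\zeta=\lambda B_t$, at $\lambda=0$ gives
$$m(t):=\mathbf E[B_t\mid G_u]=\sum_s\nu_sR(s,t).$$
For $k\in\mathbb Z$ set
$$F_k=\{s\in F:2^k\le|s|<2^{k+1}\},\qquad a_k=2^{kH}\sum_{s\in F_k}\nu_s,\qquad U_k=\sum_{s\in F_k}\nu_sB_s.$$
We claim that $a_k\le C$ for all $k$.

By the inequalities of Hargé and Markov there is $C_0$ such that, given $G_u$, we have $|B_s-m(s)|\le C_02^{kH}$ on $F_k$ with probability at least $\frac12$. Take $z_s=-(m(s)-C_02^{kH})_+$ on $F_k$ and $z_s=0$ elsewhere. As $u\ge0$, we get $\Phi(z)\ge\Phi(0)/2$, and (3.3) yields
$$\sum_l\mathbf EU_kU_l=\sum_{s\in F_k}\nu_sm(s)\le\log2+C_0a_k. \tag{3.4}$$

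The even part $(B_s+B_{-s})/2$ of $B$ is independent of the odd part. By concavity of $x\mapsto x^H$, its covariance satisfies
$$\tfrac12\left(R(s,t)+R(s,-t)\right)\ge\tfrac12\left(|s|^{2H}+|t|^{2H}-(s^2+t^2)^H\right).$$
The right side is nonnegative, and at least $c2^{2kH}$ when $s,t\in F_k$. Fix $k_0$, and put $\chi_k=2^{-\epsilon|k-k_0|}$ and $Q=\sum_k\chi_k^2a_k^2$. It follows that
$$cQ\le\mathbf E\Big(\sum_k\chi_kU_k\Big)^2=\sum_{k,l}\chi_k^2\,\mathbf EU_kU_l-\frac12\sum_{k,l}(\chi_k-\chi_l)^2\,\mathbf EU_kU_l .$$
By (2.1), $|\mathbf EU_kU_l|\le Ca_ka_l2^{-\kappa|k-l|}$. Also $(\chi_k-\chi_l)^2\le\chi_k\chi_l(2^{\epsilon|k-l|}-1)$. The last sum is therefore bounded in modulus by
$$CQ\sum_{j\in\mathbb Z}(2^{\epsilon|j|}-1)2^{-\kappa|j|},$$
which is at most $cQ$ for a small $\epsilon=\epsilon(H)$. Now (3.4) and the Cauchy–Schwarz inequality give $Q\le C(1+\sqrt Q)$. Hence $a_{k_0}^2\le Q\le C$, as claimed.

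The claim and (2.1) imply $|m(t)|\le C|t|^H$, and (3.1) follows from Hargé's inequality. If $|s|\ge N$ on $F$, the claim also gives $\sum_s\nu_s\le CN^{-H}$. Then (3.2) is (3.3), written for $G_0$ and evaluated at $z_s\equiv u$. □

Let $\tau$ be the almost surely unique index maximizing $x_i$, and put $\Delta_i=x_\tau-x_i$.

**Lemma 3.2.** *(a) If $t^*$ maximizes or minimizes $B$ over a deterministic finite set, then $\mathbf E\sup_{|t|\le L}(B_{t^*+t}-B_{t^*})^2\le CL^{2H}$ for all $L>0$.*

*(b) For every $T>0$, $\ \mathbf E\big(\max_{[0,T]}B-\max_{\mathbb Z\cap[0,T)}B\big)\le C$.*

*(c) For an integer $N\ge1$ and $u\ge0$, let $E_i$ be the event that $x_j\le x_i+u(N/n)^H$ for all $0\le j<n$ with $j\equiv i \pmod N$. Then*
$$\sum_i\mathbf P(E_i)\le Ne^{Cu},\qquad \mathbf E[(x_j-x_i)^2\mid E_i]\le C\,(|j-i|/n)^{2H}\quad\text{for all }i,j.$$

*(d) For $\lambda>0$, $\ \mathbf E\sum_{i\ne\tau}e^{-\lambda n^H\Delta_i}\le C(\lambda^{-1}+\lambda^{-1/H})$.*

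*Proof.* (a) Condition on the value of $t^*$ and use (3.1) with $u=0$.

(b) Every point of $[0,T]$ is within distance one of $\mathbb Z\cap[0,T)$. Apply (a) with $L=1$ to finite sets increasing to a dense subset of $[0,T]$.

(c) Apply Lemma 3.1 to the fBm $t\mapsto n^H(B_{i/n}-B_{(i+t)/n})$. For $u=0$, exactly one $E_i$ occurs in each nonempty residue class, so the sum is at most $N$. The general case follows from (3.2).

(d) Let $g(u)=\mathbf E\#\{i\ne\tau:n^H\Delta_i\le u\}$. Part (c) with $N=1$ gives $g(u)\le e^{Cu}-1$. Part (c) with $N=\lceil u^{1/H}\rceil$, and $1$ in place of $u$, gives $g(u)\le Cu^{1/H}$ for $u\ge1$. So $g(u)\le C(u+u^{1/H})$. Integrate against $\lambda e^{-\lambda u}du$. □

### 3.2. The asymptotic behavior of the kernel estimator

We split the estimator as $\hat r_n(x)=\sum_iw_ir(x_i)+V_n$, where $V_n=\sum_iw_i\varepsilon_i$.

**Lemma 3.3.** *If $r$ is continuous and $h_n\to0$, then $\sum_iw_ir(x_i)\to r(\Pi x)$ almost surely.*

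*Proof.* For $y\in\mathcal R$ we have $|x-y|=|x-\Pi x|+|\Pi x-y|$. Fix $\eta>0$. By continuity of $B$, for large $n$ a proportion at least $c(\omega)>0$ of the $x_i$ lie within $\eta/2$ of $\Pi x$. The total weight of the $x_i$ at distance more than $\eta$ from $\Pi x$ is then at most $e^{-3\eta^2/8h^2}/c(\omega)$, which tends to zero. Since $r$ is continuous and bounded on $\mathcal R$, the result follows. □

The next lemma shows that, outside the range, the effective bandwidth is $h^2$.

**Lemma 3.4.** *Let $h\le1$, $N=nh^{2/H}$ and $D\ge1$. The point $x$ may depend on $n$ and $B$. On the event $\{1/D\le x-x_\tau\le D\}$ the largest weight is $w_\tau$, and*
$$1/w_\tau-1=O_P(N^H+N). \tag{3.5}$$
*If $N\ge1$, then on the same event*
$$w_\tau=O_P(1/N),\qquad\sum_iw_i(M-x_i)^\beta=O_P(h^{2\beta}). \tag{3.6}$$

*Proof.* Note that $h^2=(N/n)^H$, and that
$$e_i:=w_i/w_\tau=\exp\left(-\Delta_i(x-x_\tau+\Delta_i/2)/h^2\right)\le e^{-\Delta_i/Dh^2}.$$
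So (3.5) follows from Lemma 3.2(d).

Let $N\ge1$. At least $N$ indices lie within distance $N$ of $\tau$. By Lemma 3.2(a) they all satisfy $\Delta_i\le Uh^2$, where $\mathbf EU^2\le C$. Hence $1/w_\tau=\sum_ie_i\ge Ne^{-U(D+U)}$. Moreover, by Lemma 3.2(d),
$$\sum_ie_i\Delta_i^\beta\le C_Dh^{2\beta}\sum_{i\ne\tau}e^{-\Delta_i/2Dh^2}=O_P(Nh^{2\beta}).$$
Finally, $\mathbf E(M-x_\tau)\le Cn^{-H}\le Ch^2$ by Lemma 3.2(b) and scaling. □

**Theorem 3.5.** *Consider the estimator (1.2), with $r$ continuous and $h_n\to0$.*

*(i) If $nh_n^{2/H_1}\to\infty$, then $\hat r_n(x)\to r(\Pi x)$ in probability for every $x\in\mathbb R$.*

*(ii) Otherwise there is no $x\ne0$ at which $\hat r_n(x)$ converges in probability.*

*(iii) If $nh_n^{2/H_1}\to0$ and $x\ne0$, then, conditionally on $\{x\notin\mathcal R\}$, the difference $\hat r_n(x)-r(\Pi x)$ converges in law to $Z_1$.*

*Proof.* By Lemma 3.3 only $V_n$ has to be studied. By symmetry assume $x\ge0$. For $x>0$, the event $\{x\notin\mathcal R\}=\{M<x\}$ has positive probability. It is the increasing union of the events $\{M\le x-1/D\}$, on which Lemma 3.4 applies once $D\ge\max(1,x)$.

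(i) By (2.4), applied conditionally on $B$, it suffices to show that $\max_iw_i\to0$ in probability. On $\{M<x\}$ this is (3.6). Otherwise $x=B_t$ for some $t\in[0,1]$. The path is Hölder continuous of order $3H/4$, and $h\ge n^{-H/2}$ for large $n$. So, for any fixed $L$, the $L$ sampling times nearest to $t$ eventually satisfy $|x_i-x|\le h$. Then $\max_iw_i\le e^{1/2}/L$.

(ii) Along a subsequence $nh^{2/H}$ is bounded. By (3.5), along it $w_\tau\ge c$ with probability at least $c$. So $\limsup\mathbf EV_n^2>0$, by (2.4).

Suppose that $V_n\to V$ in probability. Since $\|V_n\|_4\le\|Z_1\|_4$, the convergence holds in $L^2$, and $\mathbf EV^2>0$. The covariance of $Z$ is Lipschitz on $[0,1]^2$, so for fixed $k$ we have $|\mathbf EV_nV_k|\le C_kn^{H_2-1}\to0$. Thus $\mathbf EVV_k=0$ for all $k$, whence $\mathbf EV^2=0$. This is a contradiction.

(iii) By (3.5), $w_\tau\to1$ in probability on $\{M<x\}$. Given $B$, the $L^2$ norm of $V_n-\varepsilon_\tau$ is at most $2(1-w_\tau)$, and $\varepsilon_\tau$ has the law of $Z_1$. □

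## 4. The Levels That Are Rarely Crossed

In this section $B$ is considered on an interval $[0,T]$ and sampled at integer times.

### 4.1. The case $H\le\frac12$

Let $\mu=\mathbf P\otimes dx$, where $x\in\mathbb R$ is a level, and put $y_t=B_t-x$. For a finite set $V\ni0$, the image of $\mu$ under $(y_t)_{t\in V}$ has a density proportional to $e^{-\mathcal E(y)/2}$. Here $\mathcal E$ is a quadratic form invariant under the addition of constants, so that
$$\mathcal E(y)=\sum_{\{s,t\}\subset V}c_{st}(y_s-y_t)^2 .$$

For $H\le\frac12$, all the $c_{st}$ are nonnegative. This known fact reflects the link between fBm and the stable process of index $1+2H$ (see [6]), and we recall the reason. The number $\mathcal E(y)$ is the least squared Cameron–Martin norm of $f-f(0)$ over the extensions $f$ of $y$ to $\mathbb R$. That squared norm is $c\iint(f(s)-f(t))^2|s-t|^{-2-2H}ds\,dt$ if $H<\frac12$, and $\int f'^2$ if $H=\frac12$. It does not increase when $f$ is replaced by $|f|$. So $\mathcal E(|y|)\le\mathcal E(y)$, and the choice $y=1_{\{s\}}-1_{\{t\}}$ gives $c_{st}\ge0$.

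**Lemma 4.1.** *For every $s\in V$, $\ \sum_{t\ne s}c_{st}|t-s|^{2H}\le4$.*

*Proof.* Let $v=\max V$ and $s<v$. The inverse covariance matrix of $(B_t-B_v)_{t\ne v}$ is the matrix of $\mathcal E$ with row and column $v$ deleted. Hence
$$\sum_{t\ne s}c_{st}\,\mathbf E(B_s-B_t)(B_s-B_v)=1 .$$
Each covariance here equals $\frac12(|t-s|^{2H}+|v-s|^{2H}-|v-t|^{2H})$. It is nonnegative because $2H\le1$, and it is at least $\frac12|t-s|^{2H}$ when $t>s$. So the sum in the statement, restricted to $t>s$, is at most $2$. The terms $t<s$ are treated with $v=\min V$. □

Let $V_T=\mathbb Z\cap[0,T)$. For a nonconstant $\sigma\in\{-1,1\}^{V_T}$ define
$$\Omega_\sigma=\{\sigma_jy_j>0\text{ for all }j\in V_T\},\qquad A(\sigma)=\{j:\ j,j+1\in V_T,\ \sigma_j\ne\sigma_{j+1}\}.$$
Then $0<\mu(\Omega_\sigma)<\infty$, and we put $\mathbf P_\sigma=\mu(\,\cdot\mid\Omega_\sigma)$. Under $\mathbf P_\sigma$, the law of $B$ has a density with respect to $\mathbf P$ proportional to
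$$\Big(\min_{\sigma_j=1}B_j-\max_{\sigma_j=-1}B_j\Big)_+ .$$
This function is log-concave, so (2.2) applies to $\mathbf P_\sigma$.

**Lemma 4.2.** *For $j\in A(\sigma)$ and $L\ge1$, $\ \mathbf E_\sigma\sup_{|t-j|\le L}y_t^2\le CL^{2H}$, with $C$ independent of $\sigma$.*

*Proof.* Let $a\in\{j,j+1\}$ be such that $\sigma_a=-1$, and let $V\supset V_T$ be finite. Let $f_1$ be the density of $(y_t)_{t\in V\setminus\{a\}}$ under $\mathbf P_\sigma$, given $y_a=z<0$. Let $f_2$ be the density of $(B_t-B_a)_{t\in V\setminus\{a\}}$, conditioned to be positive on $V_T\setminus\{a\}$. Up to constants, both are restrictions of $e^{-\mathcal E/2}$, with $y_a=z$ and $y_a=0$ respectively.

Since $c_{st}\ge0$, we have $\mathcal E(y\wedge y')+\mathcal E(y\vee y')\le\mathcal E(y)+\mathcal E(y')$. On $V_T\setminus\{a\}$, if $y$ has the signs $\sigma$ and $y'$ is positive, then $y\wedge y'$ has the signs $\sigma$ and $y\vee y'$ is positive. So $f_2$ dominates $f_1$, by the Holley–Preston inequality.

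Now (3.1) gives the stated bound for the positive part of $y_t$, with $t$ restricted to $V$. The negative part is handled symmetrically, using the other point of $\{j,j+1\}$. Finally let $V$ increase to a dense set. □

Let $D(x)$ be the number of sign changes of the sequence $(B_j-x)_{j\in V_T}$.

**Proposition 4.3.** *Let $H\le\frac12$. For all $T>0$ and all integers $K\ge0$,*
$$\mathbf E\,\mathrm{Leb}\{x\in B([0,T]):D(x)\le K\}\le Ce^{CK}.$$

*Proof.* The levels with $D(x)=0$ contribute at most $C$, by Lemma 3.2(b) applied to $\pm B$. The others contribute $\sum\mu(\Omega_\sigma)$, the sum being over all $\sigma$ with $1\le|A(\sigma)|\le K$.

Fix such a $\sigma$ and write $A=A(\sigma)$. We fold the path about the level, so that the level ends up close to its minimum. Let $\sigma'$ equal $-1$ on $A$ and $1$ elsewhere. It is nonconstant, since $\max V_T\notin A$. The map $y\mapsto y'$ given by $y'_j=\sigma'_j|y_j|$ sends the orthant of $\sigma$ onto that of $\sigma'$ and preserves Lebesgue measure.

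If $j,k$ are both in $A$ or both outside $A$, then $(y_j'-y_k')^2\le(y_j-y_k)^2$. Otherwise $(y_j'-y_k')^2\le(y_j-y_k)^2+4|y_jy_k|$. Therefore, with $V=V_T$,
$$\mathcal E(y')\le\mathcal E(y)+4\Theta,\qquad\Theta=\sum_{j\in A}\sum_{k\ne j}c_{jk}|y_jy_k| .$$
By Lemma 4.2, $\mathbf E_\sigma|y_jy_k|\le C|j-k|^H\le C|j-k|^{2H}$ for $j\in A$ and $k\ne j$. Lemma 4.1 then gives $\mathbf E_\sigma\Theta\le CK$. By Jensen's inequality,
$$\mu(\Omega_{\sigma'})\ge\mu(\Omega_\sigma)\,\mathbf E_\sigma e^{-2\Theta}\ge e^{-CK}\mu(\Omega_\sigma).$$

Each $\sigma'$ arises from exactly two patterns, $\pm\sigma$. The distinct sets $\Omega_{\sigma'}$ are disjoint. On each of them, $x$ lies between the extreme values of $(B_j)_{j\in V_T}$ and exceeds at most $K$ of these values. If $t^*$ minimizes $B$ over $V_T$, this forces
$$B_{t^*}<x\le\sup_{|t|\le K}B_{t^*+t}.$$
By Lemma 3.2(a), the total mass of the sets $\Omega_{\sigma'}$ is at most $CK^H$. The result follows. □

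### 4.2. The case $H>\frac12$

We use the representation of fBm from [10] to split it into independent scales. Let $\mathcal W$ be a white noise on $\mathbb R\times(0,\infty)$. For an interval $J\subset(0,\infty)$ put
$$B^J_t=c_H\iint1_J(\ell)\,\ell^{H-2}\Big(\int_0^t1_{[u,u+\ell]}(s)\,ds\Big)\mathcal W(du,d\ell).$$
The covariance of the increments of $B^J$ over intervals $I,I'$ is $\int_I\int_{I'}\rho_J(s-s')\,ds\,ds'$, where
$$\rho_J(s)=c_H^2\int_J\ell^{2H-4}(\ell-|s|)_+\,d\ell\ \ge0 .$$
For the right $c_H$, the process $B=B^{(0,\infty)}$ is an fBm. Disjoint intervals $J$ give independent processes, and $(B^{\lambda J}_{\lambda t})_t$ has the law of $\lambda^HB^J$.

Fix $\theta\in(\frac12,H)$. If $J\subset(0,\Lambda]$, increments of $B^J$ over sets at distance at least $\Lambda$ are independent. Moreover $\mathbf E(B_t^J-B_s^J)^2\le C\Lambda^{2H-1}|t-s|$. The Sudakov–Fernique comparison with Brownian motion, summed over dyadic intervals, gives
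$$\mathbf P\left(|B_s^J|>L\Lambda^{H-\theta}|s|^\theta\text{ for some }|s|\ge v\right)\le\frac CL\Big(\frac v\Lambda\Big)^{1/2-\theta},\qquad L,v>0. \tag{4.1}$$
Define
$$g(s)=\begin{cases}0,&0\le s<1,\\3Ls^\theta,&1\le s\le\Lambda,\\-L\Lambda^{H-\theta}s^\theta,&s>\Lambda.\end{cases}$$

**Lemma 4.4.** *Let $X=B^{(1,\Lambda]}$. For every sufficiently large fixed $L$, as the integer $\Lambda$ tends to infinity,*
$$p:=\mathbf P\left(\mathrm{sgn}(s)X_s\ge g(|s|)\text{ for all }s\in\mathbb R\right)\ge\Lambda^{2H-2-o(1)}.$$

*Proof.* The constants in this proof do not depend on $\Lambda\ge4$. The process $X$ has a stationary derivative $\dot X$ with covariance $\rho_J$, where $J=(1,\Lambda]$. The formula for $\rho_J$ gives
$$\rho_J(0)\le C,\qquad\rho_J(0)-\rho_J(s)\le C|s|,\qquad\rho_J(1)\ge c,\qquad cu^{2H}\le\mathbf EX_u^2\le u^{2H}\quad(1\le u\le\Lambda).$$
In particular $\mathbf E\sup_{[0,1]}\dot X^2\le C$.

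We start with an argument based on records, as in [1]. The sequence $e_k=\mathbf E(\min_{1\le j\le k}X_j)_+$ is nonincreasing. By time reversal, $e_k$ is the mean increase of the running maximum at step $k$. So
$$\sum_{k\le K}e_k=\mathbf E\max_{0\le j\le K}X_j\in[cK^H,CK^H],\qquad 1\le K\le\Lambda .$$
Hence $e_{k_0}\ge c\Lambda^{H-1}$ for $k_0=\lceil\epsilon\Lambda\rceil$ and a small fixed $\epsilon$. Let $A_0=\{X_j\ge0,\ 1\le j\le k_0\}$. As $e_{k_0}\le\mathbf E|X_1|1_{A_0}$, Hölder's inequality gives $\mathbf P(A_0)\ge\Lambda^{H-1-o(1)}$.

Let $A_1$ be the event that $\dot X_s\ge-L\max(1,s)^\theta$ for all $s\ge0$ and $X_s\ge-L\Lambda^{H-\theta}s^\theta$ for all $s\ge k_0$. Chebyshev's inequality on unit intervals (recall that $2\theta>1$) and (4.1) give $\mathbf P(A_1)\ge\frac12$ for large $L$. Both events are increasing in $\dot X$, so $\mathbf P(A_0\cap A_1)\ge\frac12\mathbf P(A_0)$ by Pitt's theorem. On $A_0\cap A_1$, the value $X_s$ is at least $-Ls$ on $[0,1]$, at least $-Ls^\theta$ on $[1,k_0]$, at least $-L\Lambda^H$ on $[k_0,\Lambda]$, and at least $g(s)$ beyond $\Lambda$.

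Now put
$$\zeta=\Lambda^{-H}X_{k_0}+\sum_{j\ge0,\ 2^j\le\Lambda}2^{j(\theta-2H)}X_{2^j},\qquad f(s)=\mathbf E\zeta X_s .$$
Since $\theta<H$, we have $\mathbf E\zeta^2\le C$. Since $\rho_J\ge0$, we have $f(s)\ge cs$ on $[0,1]$, $f(s)\ge cs^\theta$ on $[1,\Lambda]$, and $f(s)\ge c\Lambda^H$ on $[k_0,\infty)$. So $X+C'f\ge g$ on $[0,\infty)$ whenever $A_0\cap A_1$ occurs, for a constant $C'$. By (2.3), with $\eta$ arbitrarily small,
$$\mathbf P(X_s\ge g(s)\text{ for all }s\ge0)\ge\Lambda^{H-1-o(1)}.$$
The corresponding event for $s\le0$ has the same probability and is also increasing in $\dot X$. Another application of Pitt's theorem ends the proof. □

**Proposition 4.5.** *Let $H>\frac12$. There are an integer $\Lambda\ge4$ and $c,\eta>0$ such that the following holds for $T=\Lambda^K$ and all large integers $K$. With probability at least $c$, at least $T^c$ integers $t\in[1,T]$ satisfy*
$$\mathrm{sgn}(s-t)(B_s-B_t)\ge\sqrt{\eta\log T}\qquad\text{for all }s\in[0,T]\text{ with }|s-t|\ge1. \tag{4.2}$$

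*Proof.* Fix a large $L$. By Lemma 4.4 we can then fix $\Lambda$ with $\Lambda p\ge\Lambda^{H-1/2}$ and $\Lambda^{H-\theta}\ge2$. Constants may now depend on $\Lambda$. Put $\lambda=\sqrt{\eta\log T}$ and decompose
$$B=X^{-1}+X^0+\dots+X^{K-1}+B^{(T,\infty)},\qquad X^{-1}=B^{(0,1]},\qquad X^j=B^{(\Lambda^j,\Lambda^{j+1}]}\ \ (j\ge0).$$
Consider the events
$$G_j(t)=\{\mathrm{sgn}(s)(X^j_{t+s}-X^j_t)\ge\Lambda^{jH}g(|s|\Lambda^{-j})\text{ for all }s\},\qquad0\le j<K,$$
$$G_{-1}(t)=\{\mathrm{sgn}(s)(X^{-1}_{t+s}-X^{-1}_t)\ge\lambda-L|s|^\theta\text{ for all }|s|\ge1\}.$$
Let $G_\infty$ be the event that $B^{(T,\infty)}$ is nondecreasing on $[0,T]$. Its probability does not depend on $T$. It is positive by (2.3), because the derivative of this process is continuous and has a positive covariance.

Together these events imply (4.2). Indeed, if $\Lambda^k\le|s|\le\Lambda^{k+1}$ with $0\le k<K$, and $t+s\in[0,T]$, then
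$$\mathrm{sgn}(s)(B_{t+s}-B_t)\ge\lambda+L|s|^\theta\Big(3\Lambda^{k(H-\theta)}-\sum_{j=-1}^{k-1}\Lambda^{(j+1)(H-\theta)}\Big)\ge\lambda .$$

We have $\mathbf P(G_j(t))=p$ for $j\ge0$. Put $p_-=\mathbf P(G_{-1}(t))$. With $\lambda$ replaced by $0$, this probability is at least $\frac12$, by (4.1). Applying (2.3) with $\zeta=C\lambda(X_1^{-1}-X_{-1}^{-1})$ then gives $p_-\ge\frac14T^{-C\eta}$.

Let $\mathcal N$ count the integers $t\in[1,T]$ for which $G_{-1}(t),\dots,G_{K-1}(t)$ all occur. Then
$$\mathbf E\mathcal N=Tp^Kp_-\ge\tfrac14T^{H-1/2-C\eta}.$$
To bound the second moment, let $u=|t-t'|\in[\Lambda^k,\Lambda^{k+1})$ and put
$$\pi_j=\mathbf P(G_j(t)\cap G_j(t'))/\mathbf P(G_j(t))^2.$$
We always have $\pi_{-1}\le1/p_-$, and $\pi_j\le1/p$ for $j\ge0$.

If $0\le j\le k-2$, keep only the constraints with $|s|\le u/3$ in the two events. They become independent, and by (4.1) each probability grows by at most $C\Lambda^{-(k-j)(\theta-1/2)}$. Hence $\prod_{j=0}^{k-2}\pi_j\le C$.

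If $k\ge K/2$, the same argument applies to $j=-1$, because $\lambda\le\frac L2(u/3)^\theta$ for large $T$. Each probability grows by at most $CT^{-(\theta-1/2)/2}$, which is less than $p_-$ for small $\eta$ and large $T$. Thus $\pi_{-1}\le4$ in this case.

The proportion of pairs $(t,t')$ with a given $k$ is at most $C\Lambda^{k-K}$. By independence of the $X^j$,
$$\frac{\mathbf E\mathcal N^2}{(\mathbf E\mathcal N)^2}\le\frac1{\mathbf E\mathcal N}+C\sum_{K/2\le k<K}(\Lambda p)^{k-K}+\frac C{p_-}\sum_{k<K/2}(\Lambda p)^{k-K}.$$
The last term is at most $CT^{C\eta-(H-1/2)/2}$, so the right side is bounded for small $\eta$. The Paley–Zygmund inequality gives $\mathbf P(\mathcal N\ge\mathbf E\mathcal N/2)\ge c$. Finally, $G_\infty$ is independent of $\mathcal N$. □

## 5. Minimax Rates

We consider two losses: the *endpoint loss* $|\hat\vartheta-r(M)|$ of a real-valued estimator $\hat\vartheta$, and the *uniform loss* $\sup_{x\in\mathcal R}|\hat r(x)-r(x)|$ of an estimator $\hat r$ of the function. A sequence $\delta_n$ is *attained* if some sequence of estimators satisfies
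$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{r\in\Sigma_\beta}\mathbf P(\text{loss}>A\delta_n)=0 .$$
It is a *lower bound* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{r\in\Sigma_\beta}\mathbf P(\text{loss}\ge c\delta_n)>0 .$$
It is the *minimax rate* if both properties hold. Estimators may depend on $\beta$, $H_1$ and $H_2$.

### 5.1. The upper bounds

**Proposition 5.1.** *(a) For all $q,H_1,H_2$, the rate $\psi_n$ is attained for the endpoint loss.*

*(b) If $q=1$, the rate $\psi_n^*$ is attained for the uniform loss.*

*Proof.* (a) Take $\hat\vartheta=\hat r_n(x_\tau+1)$, with $h^{2\beta}=\psi_n$. Then $N=nh^{2/H}$ satisfies $N^{-\gamma}=\psi_n$. Apply (3.6) and (2.4).

(b) Choose an integer
$$N\asymp\big(n^{\beta H}(\log n)^{(1-\beta)/2}\big)^{1/(\beta H+\gamma)},\quad\text{so that}\quad\big((N/n)^H\sqrt{\log n}\big)^\beta\asymp N^{-\gamma}\sqrt{\log n}\asymp\psi_n^*. \tag{5.1}$$
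Estimate $r(x)$ by the average of $N$ consecutive responses, one of which has its regressor nearest to $x$. On $\Omega_n$ the bias is at most $C\psi_n^*$ for all $x\in\mathcal R$. There are at most $n$ possible averages of errors, each Gaussian with variance $N^{-2\gamma}$. Their maximum modulus is therefore $O_P(\psi_n^*)$. □

For $H\le\frac12$ we remove the logarithm by taking a median of means (an idea from [14]) over well separated crossings of each level. The probability of a large error will decay exponentially in the number of crossings used, fast enough to offset the growth allowed by Proposition 4.3.

**Proposition 5.2.** *If $H_1\le\frac12$, then for all $q$ and $H_2$ the rate $\psi_n$ is attained for the uniform loss.*

*Proof.* Put
$$N=\lceil n^{\beta H/(\beta H+\gamma)}\rceil,\qquad b=(N/n)^H,\qquad\text{so that}\qquad b^\beta\asymp N^{-\gamma}\asymp\psi_n. \tag{5.2}$$
Let $T=n/N$ and $S_t=B_{t/T}/b$. Then $S$ is an fBm, its values on $V_T$ are observed, and $\mathcal R=b\,S([0,T])$. We apply Section 4.1 to $S$. Let $I=[\min_{V_T}S,\max_{V_T}S]$.

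For $j,j+1\in V_T$, let $\bar Y_j$ be the average of the $Y_i$ with $jN\le i<(j+1)N$. Let $O_j$ be the oscillation of $S$ on $[j,j+1]$. If $S-x$ changes sign on this interval, then
$$|\bar Y_j-r(bx)|\le C\psi_n(1+O_j+|\xi_j|), \tag{5.3}$$
where the $\xi_j=T^{H_2}(Z_{(j+1)/T}-Z_{j/T})$ are independent of $S$ and distributed as in Lemma 2.1.

*Step 1: a preliminary estimator.* Let $x\in I$ differ from all the $S_j$. Let $D_l(x)$ be the number of sign changes of $S-x$ along $2^l\mathbb Z\cap[0,T)$. Since $D_0(x)\ge1$, there is a largest $l=l(x)\ge0$ with $D_l(x)\ge2l+1$. Then $D_{l+1}(x)\le2l+2$. By Proposition 4.3 and scaling,
$$\mathbf E\,\mathrm{Leb}\{x\in I:l(x)=l\}\le C2^{(l+1)H}e^{C(2l+2)}\le e^{C_1(l+1)}. \tag{5.4}$$

Among the intervals of length $2^l$ counted by $D_l(x)$, keep those of rank $1,3,\dots,2l+1$. In each, take the first interval $[j,j+1]$ at whose endpoints $S-x$ has opposite signs. This gives a set $J(x)$ of $l+1$ indices, whose intervals are at mutual distance at least $2^l$. Both $l(x)$ and $J(x)$ depend only on the sign pattern $\sigma$ of $(S_j-x)_{j\in V_T}$, and $J(x)\subset A(\sigma)$. Let $\tilde r(x)$ be the smallest median of $(\bar Y_j)_{j\in J(x)}$.

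*Step 2: the measure of the bad levels.* Call $x$ *bad* if $O_j+|\xi_j|>2A$ for at least half of the $j\in J(x)$. This notion does not involve $r$. If $x$ is not bad, (5.3) gives $|\tilde r(x)-r(bx)|\le C(1+A)\psi_n$.

Fix $\sigma$, and hence $l$ and $J$. If $x$ is bad, then either the event of Lemma 2.1 occurs, or $\Xi=\sum_{j\in J}O_j$ is at least $A(l+1)/4$. By Lemma 4.2, $\mathbf E_\sigma\Xi\le C(l+1)$. Moreover, $\Xi$ is the supremum of the variables $\sum_{j\in J}(S_{t_j}-S_{s_j})$ with $s_j,t_j\in[j,j+1]$. Under $\mathbf P$, two distinct summands have covariance at most $2^{l(2H-2)}\le2^{-l}$ in modulus. So each of these variables has variance at most $2(l+1)$. For large $A$, (2.2) gives
$$\mathbf P_\sigma\big(\Xi\ge A(l+1)/4\big)\le e^{-cA^2(l+1)}.$$
Multiply by $\mu(\Omega_\sigma)$, sum over $\sigma$, and use (5.4) and Lemma 2.1. We obtain
$$\mathbf E\,\mathrm{Leb}\{\text{bad }x\}\le\sum_{l\ge0}e^{C_1(l+1)}\Big(e^{-cA^2(l+1)}+(8/A)^{(l+1)/2}+C_p(l+1)A^{-p}2^{-pl\gamma/q}\Big).$$
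Fix $p\ge2$ with $2^{p\gamma/q}>e^{C_1}$. The right side does not depend on $n$, and it tends to zero as $A\to\infty$.

*Step 3: the final estimator.* With probability tending to one, $I$ has length at least one. For $x\in\mathbb R$, let $I_x$ be the subinterval of $I$ of length one whose center is nearest to $x$. Define $\hat r(bx)$ as the smallest median of the step function $\tilde r$ under Lebesgue measure on $I_x$. If the bad levels have measure less than $\frac12$, then for every $x$
$$|\hat r(bx)-r(bx)|\le C(1+A)\psi_n+b^\beta(1+\mathrm{dist}(x,I))^\beta .$$
By Lemma 3.2(b), the supremum of $\mathrm{dist}(x,I)$ over $x\in S([0,T])$ has bounded expectation. Markov's inequality concludes the proof. □

### 5.2. The lower bounds

In this subsection $q=1$ and $H_2<H_1+\frac12$, that is, $2\gamma+2H>1$. The bounds hold even for estimators that are given the whole path of $B$. Let $\Gamma=(\rho(i-j))_{0\le i,j<n}$.

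**Lemma 5.3.** *Let $N\ge1$, and let $v\in[0,1]^n$ be a possibly random vector such that*
$$\mathbf E\sum_iv_i^2\le AN,\qquad\mathbf E\sum_{0\le i<n-d}(v_{i+d}-v_i)^2\le AN(d/N)^{2H}\quad(1\le d\le N).$$
*Then $\mathbf E\,v^\top\Gamma^{-1}v\le C(A+1)N^{2\gamma}$.*

*Proof.* Extend $v$ by zero to $\mathbb Z$. This adds at most $2d$ to the sum of squared increments at lag $d$. We have $v^\top\Gamma^{-1}v=\sup_z(z^\top v)^2/z^\top\Gamma z$. So the Cauchy–Schwarz inequality and the lower bound on the spectral density give
$$v^\top\Gamma^{-1}v\le C\int_{-\pi}^\pi|\hat v(\omega)|^2|\omega|^{1-2\gamma}d\omega .$$
Cover $[-\pi,\pi]$ by $\{|\omega|\le\pi/N\}$ and the bands $\{\pi/2d\le|\omega|\le\pi/d\}$, where $d\le N$ is a power of two. On such a band $|1-e^{\mathrm id\omega}|^2\ge2$. By Parseval's identity the expectation of the integral is at most
$$CAN^{2\gamma}+C\sum_dd^{2\gamma-1}\left(AN(d/N)^{2H}+2d\right).$$
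Both geometric sums are dominated by their last terms, since $2\gamma+2H>1$ and $\gamma>0$. □

The function $r$ may not depend on $B$, so we perturb it at all levels at once. For $b>0$ and $0<a\le\frac12$, let
$$\phi_k(x)=(1-|x/b-k|)_+,\qquad r_\omega=ab^\beta\sum_{k\in\mathbb Z}\omega_k\phi_k,\qquad\omega\in\{-1,1\}^{\mathbb Z}.$$
Then $|r_\omega(x)-r_\omega(y)|\le2ab^\beta\min(1,|x-y|/b)$, so $r_\omega\in\Sigma_\beta$. We take the $\omega_k$ to be independent fair signs, independent of $(B,Z)$. It suffices to bound the probability of a large loss under this prior.

Given $B$, flipping $\omega_k$ changes the law of the responses by the Kullback–Leibler divergence
$$2a^2b^{2\beta}\,v^\top\Gamma^{-1}v,\qquad\text{where }v_i=\phi_k(x_i). \tag{5.5}$$
We use the inequalities of Pinsker and Fano, for which see [20].

**Proposition 5.4.** *The sequence $\psi_n$ is a lower bound for both losses.*

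*Proof.* Since $M\in\mathcal R$ and the estimator may know $M$, it is enough to treat the endpoint loss. Take $N$ and $b$ from (5.2), and let $k$ be the integer nearest to $M/b$. Flipping $\omega_k$ changes $r_\omega(M)$ by at least $ab^\beta$.

If $v_i=\phi_k(x_i)\ne0$, then $x_i\ge M-2b$, so the event $E_i$ of Lemma 3.2(c) occurs with $u=2$. Hence
$$v_i^2\le1_{E_i},\qquad(v_{i+d}-v_i)^2\le b^{-2}(x_{i+d}-x_i)^2(1_{E_i}+1_{E_{i+d}}).$$
By Lemma 3.2(c), the hypotheses of Lemma 5.3 hold with a constant $A$. So (5.5) has expectation at most $Ca^2$.

Condition on $B$ and on all signs except $\omega_k$. By Pinsker's inequality, the total variation distance between the two remaining laws has expectation at most $Ca$. Any estimator therefore errs by at least $ab^\beta/2$ with probability at least $(1-Ca)/2$. Take $a$ small. □

**Proposition 5.5.** *If $H_1>\frac12$, the sequence $\psi_n^*$ is a lower bound for the uniform loss.*

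*Proof.* Choose $T=\Lambda^K$ so that $N=n/T$ has the order given in (5.1). Put $b=\frac14T^{-H}\sqrt{\eta\log T}$. Then $\log T\asymp\log n$ and $b^\beta\asymp\psi_n^*$.

By Proposition 4.5 and scaling, with probability at least $c$ the event $\Omega_n$ occurs and there are distinct $t_1,\dots,t_{\mathcal N}\in[0,1]\cap T^{-1}\mathbb Z$, with $\mathcal N\ge n^c$, such that
$$|B_s-B_{t_l}|\ge4b\qquad\text{whenever }s\in[0,1]\text{ and }|s-t_l|\ge1/T.$$
Fix such a path. Let $k_l$ be the integer nearest to $B_{t_l}/b$. Then $\phi_{k_l}(B_{t_l})\ge\frac12$, while $\phi_{k_l}(B_s)=0$ whenever $s\in[0,1]$ and $|s-t_l|\ge1/T$.

So the vector $v_i=\phi_{k_l}(x_i)$ has at most $2N+1$ nonzero coordinates. On $\Omega_n$ it also satisfies
$$|v_{i+d}-v_i|\le Cb^{-1}(d/n)^H\sqrt{\log n}\le C(d/N)^H .$$
By Lemma 5.3, the divergence (5.5) for $k=k_l$ is at most $Ca^2b^{2\beta}N^{2\gamma}\le Ca^2\log n$.

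Given the path, generate $\omega$ as follows: draw fair signs $\omega^0$, draw $l$ uniformly from $\{1,\dots,\mathcal N\}$, and flip the sign at $k_l$. The result again consists of independent fair signs. Reveal $\omega^0$ to the statistician. The $\mathcal N$ remaining functions are at mutual distance at least $ab^\beta$ in the supremum norm on $\mathcal R$. An estimator with loss below $ab^\beta/2$ therefore identifies $l$. By Fano's inequality, it fails to do so with probability at least
$$1-\frac{Ca^2\log n+\log2}{\log\mathcal N}.$$
This exceeds $\frac12$ for small $a$ and large $n$. □

We can now state the main result.

**Theorem 5.6.** *In the model (1.1), let $0<\beta\le1$, and let the errors be Gaussian with $\frac12\le H_2<\min(1,H_1+\frac12)$. Let $\psi_n$ and $\psi_n^*$ be given by (1.3).*

*(i) For every such $H_1\in(0,1)$, the minimax rate over $\Sigma_\beta$ for estimating $r(M)$ is $\psi_n$.*

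*(ii) The minimax rate over $\Sigma_\beta$ in the supremum norm on $\mathcal R$ is $\psi_n$ if $H_1\le\frac12$, and $\psi_n^*$ if $H_1>\frac12$.*

*Proof.* Combine Propositions 5.1, 5.2, 5.4 and 5.5. □

**Remark 5.7.** For Lipschitz functions, a Brownian regressor and independent Gaussian errors, the uniform rate on the whole range is exactly $n^{-1/4}$. As soon as $H_1>\frac12$, it becomes $n^{-H_1/(2H_1+1)}\sqrt{\log n}$.

**Remark 5.8.** The minimax lower bounds are proved for Gaussian errors, so they apply to any procedure meant to work for every Hermite order. We do not claim them for a fixed known order $q\ge2$, nor when $H_2\ge H_1+\frac12$, which can only occur for $H_1<\frac12$. Theorem 3.5 and Propositions 5.1(a) and 5.2 are free of both restrictions.
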